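# The Limits of Family-Free Optimality in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which the agent does not know the parametric family of the rewards. Subsampling policies attain the Lai–Robbins bound in all natural exponential families at once, and we ask where this phenomenon ends. We answer the question for *ordinal models*: closed assumptions on the relation between the arms that do not depend on the reward scale. One policy attains the bound on an entire model if and only if $\mathrm{KL}(P\|R)\ge \mathrm{KL}(P\|Q)$ whenever $R$ is better than $Q$ and $Q$ is better than $P$. In particular, one policy attains it in every family with ordered hazard rates, a class strictly larger than that of monotone likelihood ratios. This class is maximal: no further two-armed instance with finite divergence can be added. Reversed hazard rates give a second maximal class, and no policy is within a constant factor of the bound on both. Our policy only compares rewards, and on two-armed instances with atomless laws it attains the optimal regret constant of every ordinal model. Finally, it has near-minimax regret under heavy tails, without knowing the order or the size of any moment.

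## 1 Introduction

Consider a physician who assigns one of $K$ treatments to each patient and records how long the patient stays in remission. If the durations follow a known parametric family, the cost of learning is well understood. An inferior treatment with law $P$ must be given to about $\log T/\mathrm{KL}(P\|Q)$ of the first $T$ patients, where $Q$ is the law of the best treatment [21].

The physician, however, rarely knows the family. She may only know that the best treatment lowers the risk of relapse at all times, while the baseline risk and the onset and size of the effect are arbitrary. Can she do as well as a colleague who has been told the family?

She could try to assume nothing about the relation between the arms, but logarithmic regret is then impossible, even for light-tailed rewards [1]. On the other hand, Chan [7] showed that one policy attains the Lai–Robbins bound in every natural exponential family. For Laplace location families the same work obtains logarithmic regret, but not the optimal constant. This leaves open which collections of families admit a common optimal policy, and whether there is a largest one.

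We settle both questions for closed assumptions that are invariant under increasing transformations of the rewards. Such an assumption constrains the *relative rank* of a reward, that is, its quantile in the distribution of another arm. The rank of one reward among $L$ rewards of the other arm is a binomial observation of this quantile. Testing the assumption is therefore a problem on a finite alphabet, whatever the reward laws are, and no information is lost as $L$ grows.

**Contributions and Organization.** Section 2 discusses earlier work, Section 3 defines ordinal models and Section 4 presents the policy. In Section 5 we find the optimal regret constant and characterize the models on which the Lai–Robbins bound is attainable (Theorem 5.4). In Section 6 we exhibit two maximal models and show that they are incompatible (Theorem 6.2). Section 7 gives finite-time bounds, and Section 8 lists what remains open.

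**Notation.** We write $\lambda$ for the uniform law on $[0,1]$, $F_P$ for the CDF of $P$, and $Pf=\int f\,dP$. The Bernoulli divergence is $\mathrm{kl}$, and $1/\infty=0$. We use three standard facts about $\mathrm{KL}$ [23]. It satisfies the data processing inequality, it is jointly lower semicontinuous under weak convergence, and it is the supremum of the divergences induced on finite partitions into intervals.

## 2 Related Works

Instance-dependent lower bounds go back to [21, 6, 16]. Matching policies are usually given a class that contains the law of each arm [19, 9]. Recent work builds such policies from two-arm evidence with an optimal growth rate [27], and our index is in the same spirit. In our setting every individual law is allowed, and only the relation between arms is constrained.

The closest results concern subsampling, introduced in [2]. Chan [7] and Baudry, Kaufmann and Maillard [4] attain the Lai–Robbins bound in an unspecified one-dimensional exponential family whose sufficient statistic is the reward. These families lie in both of our maximal models. Those works do not give a converse.

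Under heavy tails, the rates of [5] require a known moment bound, and they cannot be attained adaptively in general [14]. They can under a sign condition on the tails of the best arm [14]. See [15, 10] for recent work on adaptation to unknown moments. Section 7 assumes dominance instead, which does not restrict the shape of any single arm.

Several of our tools are classical. Invariant stochastic orders are studied in [22, 25], and the large deviation efficiency of ranks in [18]. Empirical relative ranks serve as a selection criterion in [20] and, for bandits, in [17], where a reward is ranked within its own group. Our index has the form of IMED [19]. One of our statistics is an isotonic likelihood ratio [11], which we analyze with Spitzer's combinatorial lemma [26]. Lemma 6.1 is related to the cone duality of [3] and to the hazard representation of Fisher information in [12].

## 3 Ordinal Models in Multi-Armed Bandits

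There are $K\ge2$ arms. The $i$-th pull of arm $a$ returns $X_{a,i}\sim P_a$, and all these variables are independent. We denote by $N_a(T)$ the number of pulls of $a$ in $T$ rounds. For compactness we allow rewards in $[-\infty,\infty]$. Each reward carries an independent uniform tag $\xi\in[0,1]$, which breaks ties in all comparisons.

Let $A$ and $B$ be adjacent intervals, with $A$ to the left of $B$, and consider the inequality
$$P(B)\,Q(A)\le P(A)\,Q(B).\tag{1}$$
It says that, conditionally on $A\cup B$, the upper interval is at least as likely under $Q$ as under $P$. Four standard orders [25] are obtained as follows.

| Order | Notation | Inequality (1) is required when |
|---|---|---|
| likelihood ratio | $P\le_{\rm lr}Q$ | always |
| hazard rate | $P\le_{\rm hr}Q$ | $+\infty\in B$ |
| reversed hazard rate | $P\le_{\rm rh}Q$ | $-\infty\in A$ |
| stochastic dominance | $P\le_{\rm st}Q$ | $-\infty\in A$ and $+\infty\in B$ |

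The first order means that $dQ/d(P+Q)$ has a nondecreasing version. The second and third mean that the ratio of $Q$ to $P$ is nondecreasing for survival functions and for CDFs, respectively.

**Definition 3.1 (Relative rank law).** We denote by $\rho_{P|Q}$ the law of $Q([-\infty,X))+\xi\,Q(\{X\})$, where $X\sim P$ has tag $\xi$.

This variable is the conditional probability that an independent reward from $Q$ falls below $X$. In particular $\rho_{Q|Q}=\lambda$. The next lemma collects standard properties (proof in Appendix A).

**Lemma 3.2.** Let $P,Q$ be any laws.

1. There are atomless laws $P',Q'$ with $\rho_{P'|Q'}=\rho_{P|Q}$, $\rho_{Q'|P'}=\rho_{Q|P}$ and $\mathrm{KL}(P'\|Q')=\mathrm{KL}(P\|Q)$.
2. For each of the four orders $o$, the set $\mathcal U_o$ of laws $\mu$ on $[0,1]$ with $\lambda\le_o\mu$ is weakly closed. Moreover, $P\le_oQ$ if and only if $\rho_{Q|P}\in\mathcal U_o$.
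3. If $P\le_{\rm st}Q$ and $P\ne Q$, the mean of $\rho_{P|Q}$ is less than $1/2$.

**Definition 3.3 (Ordinal model).** An ordinal model is a weakly closed set $\mathcal U$ of laws on $[0,1]$ with $\mathcal U_{\rm lr}\subseteq\mathcal U\subseteq\mathcal U_{\rm st}$. We write $P\preceq Q$ if $\rho_{Q|P}\in\mathcal U$, and $P\prec Q$ if also $P\neq Q$. An instance belongs to the model if some arm $*$ satisfies $P_a\preceq P_*$ for all $a$. Arm $a$ is suboptimal if $P_a\ne P_*$.

The upper inclusion is forced if the better arm is to have the larger mean on every increasing scale. The lower inclusion costs nothing, as Remark 6.3 will show. We do not require $\mathcal U$ to be convex or $\preceq$ to be transitive.

For a nondecreasing integrable utility $g$, the regret is
$$R_g(T)=\sum_a\Delta_a\,\mathbb E N_a(T),\qquad \Delta_a=P_*g-P_ag\ge0 .$$
Bounds on $\mathbb EN_a(T)$ therefore cover all utilities at once, including $g(x)=x$.

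**Definition 3.4.** A policy is *consistent* on an instance if $\mathbb EN_a(T)=o(T^\alpha)$ for all $\alpha>0$ and all suboptimal $a$. It is *efficient* if, for all suboptimal $a$,
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\log T}\le\frac1{\mathrm{KL}(P_a\|P_*)} .$$
It has either property on a model if it has it on all instances of the model.

Our lower bounds use the following form of the Lai–Robbins argument.

**Lemma 3.5.** Let $\nu'$ be obtained from an instance $\nu$ by replacing $P_a$ with $R$. Suppose that $\mathbb E_\nu N_a(T)=o(T)$ and that $T-\mathbb E_{\nu'}N_a(T)=o(T^\alpha)$ for all $\alpha>0$. Then $\liminf_T\mathbb E_\nu N_a(T)/\log T\ge1/\mathrm{KL}(P_a\|R)$.

*Proof.* Let $x=\mathbb E_\nu N_a(T)/T$ and $y=\mathbb E_{\nu'}N_a(T)/T$. The fundamental inequality of [13] states that $\mathbb E_\nu N_a(T)\,\mathrm{KL}(P_a\|R)\ge\mathrm{kl}(x,y)$. Finally, $\mathrm{kl}(x,y)\ge(1-x)\log\frac1{1-y}-\log2\ge(1-o(1))\log T$. ∎

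## 4 The Rank-Index Policy

For each ordered pair of distinct arms $(a,b)$, the policy collects two kinds of evidence against the hypothesis $P_b\preceq P_a$.

The first kind determines the asymptotic constant. Split the rewards of $b$ into consecutive blocks of size $L$, and count the rewards in block $i$ that fall below $X_{a,i}$. These counts are i.i.d. with law $B_L\rho_{P_a|P_b}$, where
$$(B_L\mu)(k)=\int\binom Lk u^k(1-u)^{L-k}\,d\mu(u),\qquad k=0,\dots,L .$$
If $\hat r$ is the empirical law of the first $n$ counts, we set
$$\Gamma_{ab}(n,L)=n\min_{\mu\in\mathcal U}\mathrm{KL}(\hat r\,\|\,B_L\mu).$$
The minimum is attained because $\mathcal U$ is compact. It is finite because $B_L\lambda$ is uniform.

The second kind gives the finite-time guarantees. We set
$$\Lambda_{ab}(n)=\sup_f\sum_{i=1}^n\Big[\log\big(1-f(X_{a,i})\big)+\log\big(1+f(X_{b,i})\big)\Big],$$
where $f$ ranges over nondecreasing functions of the tagged reward with $|f|\le1/2$.

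The *weight* of $\Gamma_{ab}(n,L)$ is $w=L\log(K(n+1))$, and that of $\Lambda_{ab}(n)$ is $w=\log(K(n+1))$. All weights exceed $1$. The *score* of a statistic $V$ with weight $w$ is $(\sqrt V-4\sqrt w)_+^2$.

> **Algorithm 1: Rank-Index$(\mathcal U)$**
>
> 1. Pull every arm once.
> 2. In each later round, let $N_a$ be the current number of pulls of arm $a$.
> 3. Let $S_a$ be the largest score, over all $b\ne a$, among the statistics $\Gamma_{ab}(n,L)$ with $n\le N_a$ and $nL\le N_b$, and $\Lambda_{ab}(n)$ with $n\le\min(N_a,N_b)$.
> 4. Pull an arm minimizing $\log N_a+S_a$.

The policy does not need the horizon, and it accesses rewards only through comparisons. Its statistics obey a distribution-free tail bound (proof in Appendix B).

**Lemma 4.1.** Let $P_b\preceq P_a$, and let $V$ be $\Gamma_{ab}(n,L)$ or $\Lambda_{ab}(n)$, with weight $w$. Then for all $y\ge0$,
$$\mathbb P\big(\sqrt V\ge2\sqrt w+\sqrt y\big)\le e^{w-y}.$$

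As a consequence, little evidence is ever found against the best arm.

**Lemma 4.2.** On an instance of the model, let $Z$ be the supremum of the scores of all $\Gamma_{*b}(n,L)$ and $\Lambda_{*b}(n)$. Then $\mathbb Ee^Z\le9/8$ and $\mathbb E[Ze^Z]\le1$.

*Proof.* Apply Lemma 4.1 with $\sqrt y=2\sqrt w+\sqrt z$. Since $w\ge1$, a given score exceeds $z>0$ with probability at most $e^{-3w}e^{-z-4\sqrt z}$. The sum of $e^{-3w}$ over all the statistics is at most $3K\sum_{n\ge1}(K(n+1))^{-3}<1$. Hence $\mathbb P(Z>z)\le e^{-z-4\sqrt z}$. It follows that
$$\mathbb Ee^Z\le1+\int_0^\infty e^{-4\sqrt z}dz=\frac98,\qquad \mathbb E[Ze^Z]\le\int_0^\infty(1+z)e^{-4\sqrt z}dz<1.\qquad∎$$

**Remark 4.3 (Computational cost).** The policy stores all rewards. Computing $\Lambda$ is an isotonic regression. For the four named orders $\mathcal U$ is convex, so computing $\Gamma$ is a convex problem in dimension $L+1$. We make no running time claim for general models.

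## 5 Regret Analysis

The regret is governed by the quantity
$$D(P,Q)=\min_{\mu\in\mathcal U}\mathrm{KL}(\rho_{P|Q}\,\|\,\mu).$$
Every law in $\mathcal U$ has mean at least $1/2$, so Lemma 3.2(3) gives $D(P,Q)>0$ when $P\prec Q$. We first show that the evidence grows at this rate.

**Lemma 5.1.** Let $a$ be suboptimal and $0<d<D(P_a,P_*)$. There are $L\ge1$, $c>0$ and a random integer $\tau$ with a finite exponential moment such that, for all $n\ge\tau$, the score of $\Gamma_{a*}(n,L)$ is at least $dn$ and the score of $\Gamma_{a*}(n,1)$ is at least $cn$.

*Proof.* Let $\rho=\rho_{P_a|P_*}$, and let $\mu_L$ attain $D_L=\min_{\mu\in\mathcal U}\mathrm{KL}(B_L\rho\|B_L\mu)$. Comparing means gives $D_1>0$.

Take a subsequence along which $D_L$ tends to its lower limit and $\mu_L$ tends to some $\mu\in\mathcal U$. We have $\mathbb E|\mathrm{Bin}(L,u)/L-u|\le L^{-1/2}$ for all $u$. Thus, after rescaling by $1/L$, the laws $B_L\rho$ and $B_L\mu_L$ converge weakly to $\rho$ and $\mu$. Lower semicontinuity gives
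$$\liminf_LD_L\ge\mathrm{KL}(\rho\|\mu)\ge D(P_a,P_*).$$

Fix $L$ and $d'$ with $d<d'<D_L$. The map $r\mapsto\min_{\mu}\mathrm{KL}(r\|B_L\mu)$ is lower semicontinuous, since it minimizes a jointly lower semicontinuous function over a compact set. It therefore exceeds $d'$ on a neighborhood of $B_L\rho$. By Hoeffding's inequality, $\hat r$ lies outside this neighborhood with probability exponentially small in $n$. Inside it, the score is at least $dn$ for all large $n$, because the weight is $O(\log n)$.

The same argument applies to block size $1$ with $c=D_1/2$. Let $\tau$ be one more than the last $n$ at which either bound fails, or $1$ if there is none. A union bound shows that $\tau$ has an exponential tail. ∎

Next we show that passing to ranks loses no information.

**Lemma 5.2.** If $Q$ is atomless, then $D(P,Q)=\inf_{R\succ Q}\mathrm{KL}(P\|R)$.

*Proof.* If $R\succ Q$, data processing gives $\mathrm{KL}(P\|R)\ge\mathrm{KL}(\rho_{P|Q}\|\rho_{R|Q})\ge D(P,Q)$.

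Conversely, $F_Q$ maps $[-\infty,\infty]$ continuously onto $[0,1]$. Let $\kappa_u$ be the conditional law of $X\sim P$ given $F_Q(X)=u$. Changing it on a null set to the point mass at $\min F_Q^{-1}(\{u\})$, we may assume that it is carried by $F_Q^{-1}(\{u\})$ for every $u$.

For $\mu\in\mathcal U\setminus\{\lambda\}$ let $R=\int\kappa_u\,d\mu(u)$. Then $\rho_{R|Q}=\mu$, so $R\succ Q$. Since $P=\int\kappa_u\,d\rho_{P|Q}(u)$, data processing gives $\mathrm{KL}(P\|R)\le\mathrm{KL}(\rho_{P|Q}\|\mu)$.

To handle $\mu=\lambda$, replace it by the law with density $1-\eta+2\eta u$, which lies in $\mathcal U_{\rm lr}$. This increases the divergence by at most $-\log(1-\eta)$, and we let $\eta\downarrow0$. ∎

**Theorem 5.3 (Optimal constant).** Consider an instance of an ordinal model $\mathcal U$ and a suboptimal arm $a$.

1. For every $0<d<D(P_a,P_*)$ there is a constant $C$, independent of $T$, such that Rank-Index$(\mathcal U)$ satisfies $\mathbb EN_a(T)\le d^{-1}\log T+C$.
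2. Suppose that $P_*$ is atomless, and that $K=2$ or $\preceq$ is transitive. Then every policy consistent on the model, even one that sees numerical rewards, satisfies $\liminf_T\mathbb EN_a(T)/\log T\ge1/D(P_a,P_*)$.

*Proof.* Suppose $N_a(T)\ge2$, and consider the last round up to $T$ in which $a$ is pulled. At the start of that round, let $n=N_a(T)-1$ and $m$ be the numbers of pulls of $a$ and $*$. Since $S_*\le Z$, the selection rule gives
$$n\,e^{S_a}\le m\,e^{Z}.\tag{2}$$
Take $L,c,\tau$ from Lemma 5.1.

If $m\ge nL$, the statistic $\Gamma_{a*}(n,L)$ is available. Hence either $n<\tau$, or $dn\le S_a\le\log T+Z$.

If $m<nL$, let $\ell=\min(n,m)$. Then $m\le L\ell$, and $\Gamma_{a*}(\ell,1)$ is available. Hence either $\ell<\tau$ or $S_a\ge c\ell$. In both cases (2) yields
$$n\le Le^Z\,\ell e^{-S_a}\le Le^Z(\tau+1/c).$$

Altogether,
$$N_a(T)\le1+\frac{\log T+Z}{d}+Le^Z(\tau+1/c).$$
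For $\beta>0$, Young's inequality gives $\beta\tau e^Z\le e^{\beta\tau}+Ze^Z$. The right side is integrable for small $\beta$ by Lemmas 4.2 and 5.1, which proves part 1.

For part 2, replace $P_a$ by any $R\succ P_*$. The new instance belongs to the model, and $a$ is its only optimal arm. We conclude by Lemmas 3.5 and 5.2. ∎

We call a model *acute* if
$$P\prec Q\prec R\quad\Longrightarrow\quad\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|Q).$$
The pairs $(P,Q)$ and $(Q,R)$ may come from unrelated parametric families. The condition is therefore a compatibility requirement between families.

**Theorem 5.4 (Characterization).** Fix $K\ge2$ and an ordinal model $\mathcal U$. The following are equivalent:

1. some policy is efficient on the model;
2. the model is acute;
3. Rank-Index$(\mathcal U)$ is efficient on the model.

*Proof.* Assume 1 and let $P\prec Q\prec R$. Both $(P,Q,\dots,Q)$ and $(R,Q,\dots,Q)$ belong to the model. Efficiency on both and Lemma 3.5 give $1/\mathrm{KL}(P\|R)\le1/\mathrm{KL}(P\|Q)$, which is 2.

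Assume 2, let $P\prec Q$, and take $P',Q'$ from Lemma 3.2(1). Then $P'\prec Q'$, and Lemma 5.2 gives
$$D(P,Q)=D(P',Q')=\inf_{R\succ Q'}\mathrm{KL}(P'\|R)\ge\mathrm{KL}(P'\|Q')=\mathrm{KL}(P\|Q).\tag{3}$$
Theorem 5.3(1) now gives 3, which trivially implies 1. ∎

## 6 Maximal Models for the Lai–Robbins Bound

Theorem 5.4 reduces the bandit question to a question about divergences. For the four named orders, the answer is a duality. Define
$${\rm lr}^\circ={\rm st},\qquad{\rm st}^\circ={\rm lr},\qquad{\rm hr}^\circ={\rm hr},\qquad{\rm rh}^\circ={\rm rh}.$$

**Lemma 6.1 (Duality).** Let $o$ be one of the four orders.

1. If $P\le_oQ\le_{o^\circ}R$, then $\mathrm{KL}(P\|R)\ge\mathrm{KL}(P\|Q)$.
2. If $P\not\le_oQ$ and $\mathrm{KL}(P\|Q)<\infty$, there is $R\ll Q$ with $Q\le_{o^\circ}R$ and $\mathrm{KL}(P\|R)<\mathrm{KL}(P\|Q)$.

*Proof of part 1.* It suffices to treat the probability vectors $p,q,r$ induced on a finite partition into intervals. They inherit the orders, and we may assume $\mathrm{KL}(p\|r)<\infty$.

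*Case $o={\rm hr}$.* Let $\bar p_k=\sum_{j\ge k}p_j$, and define $\bar q_k,\bar r_k$ likewise. If $\bar p_k>0$, then $\bar q_k,\bar r_k>0$, and (1) gives $p_k/\bar p_k\ge q_k/\bar q_k\ge r_k/\bar r_k$. By the chain rule,
$$\mathrm{KL}(p\|q)=\sum_{k:\bar p_k>0}\bar p_k\,\mathrm{kl}\Big(\frac{p_k}{\bar p_k},\frac{q_k}{\bar q_k}\Big)\le\sum_{k:\bar p_k>0}\bar p_k\,\mathrm{kl}\Big(\frac{p_k}{\bar p_k},\frac{r_k}{\bar r_k}\Big)=\mathrm{KL}(p\|r),$$
because $\mathrm{kl}(x,y)$ increases as $y$ moves away from $x$.

*Case $o={\rm rh}$.* Use sums over $j\le k$ instead. If $\bar p_k>0$, then $\bar r_k>0$ by finiteness and $\bar q_k\ge\bar r_k$ by dominance. The three ratios are now in increasing order, and the same display applies.

*Case $o={\rm lr}$.* Suppose $p_k>0=q_k$. Then $q$ vanishes on all cells up to $k$, and so does $r$ by dominance. This contradicts finiteness, so $p\ll q$. Extend $p/q$ from the support of $q$ to a nonincreasing $h\ge0$ on all cells. By Jensen's inequality and dominance,
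$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|r)=\sum_kp_k\log\frac{r_k}{q_k}\le\log\sum_kh_kr_k\le\log\sum_kh_kq_k=0 .$$

*Case $o={\rm st}$.* Suppose $p_k>0=q_k$. Then $r_k>0$, so $q$ vanishes from cell $k$ on. This contradicts $p\le_{\rm st}q$, so again $p\ll q$. Extend $r/q$ from the support of $q$ to a finite nondecreasing $h$. Then
$$\sum_kp_k\log\frac{r_k}{q_k}\le\log\sum_kh_kp_k\le\log\sum_kh_kq_k\le0 .$$

*Proof of part 2.* Let $A,B$ be a pair required by the order $o$ for which (1) fails. Since $P\ll Q$, both $Q(A)$ and $Q(B)$ are positive. For $\eta\in(0,1)$ define
$$\frac{dR}{dQ}=1-\eta Q(B)\mathbf 1_A+\eta Q(A)\mathbf 1_B.\tag{4}$$
Then
$$\mathrm{KL}(P\|R)-\mathrm{KL}(P\|Q)=\eta\big[P(A)Q(B)-P(B)Q(A)\big]+O(\eta^2),$$
which is negative for small $\eta$. It remains to check that $Q\le_{o^\circ}R$.

- Mass moves from $A$ to $B$, so $Q\le_{\rm st}R$ always holds.
- Let $+\infty\in B$, and let $H$ be a shrinking upper half-line. The ratio $R(H)/Q(H)$ first equals $1$, then $1+\eta Q(B)Q(A\setminus H)/Q(H)$, and finally $1+\eta Q(A)$. It never decreases, so $Q\le_{\rm hr}R$.
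- Let $-\infty\in A$, and let $H$ be a growing lower half-line. The ratio first equals $1-\eta Q(B)$, then $1-\eta Q(A)Q(B\setminus H)/Q(H)$, and finally $1$. Hence $Q\le_{\rm rh}R$.
- If both conditions hold, the density (4) is nondecreasing, so $Q\le_{\rm lr}R$. ∎

The two hazard orders are their own duals. This makes them both attainable and maximal.

**Theorem 6.2 (Maximal models).**

1. Rank-Index$(\mathcal U_{\rm hr})$ is efficient on $\mathcal U_{\rm hr}$, and Rank-Index$(\mathcal U_{\rm rh})$ is efficient on $\mathcal U_{\rm rh}$.
2. Let a policy be consistent on $\mathcal U_{\rm hr}$. If $P\not\le_{\rm hr}Q$ and $\mathrm{KL}(P\|Q)<\infty$, then on $(P,Q,\dots,Q)$,
$$\limsup_{T\to\infty}\frac{\mathbb EN_1(T)}{\log T}>\frac1{\mathrm{KL}(P\|Q)}.\tag{5}$$
The same holds with rh in place of hr.
3. For every $M>0$ there is a pair $P\le_{\rm rh}Q$ with $0<\mathrm{KL}(P\|Q)<\infty$ such that, on $(P,Q,\dots,Q)$, every policy consistent on $\mathcal U_{\rm hr}$ has $\liminf_T\mathbb EN_1(T)/\log T\ge M/\mathrm{KL}(P\|Q)$.
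4. For every ordinal model $\mathcal U$, Rank-Index$(\mathcal U)$ is efficient on $\mathcal U_{\rm lr}$. Conversely, a policy consistent on $\mathcal U_{\rm st}$ satisfies (5) whenever $P\not\le_{\rm lr}Q$ and $\mathrm{KL}(P\|Q)<\infty$.

*Proof.* Part 1 follows from Lemma 6.1(1) and Theorem 5.4. For the first claim of part 4, Lemma 6.1(1) with $o={\rm lr}$ shows that (3) holds in every model when $P\le_{\rm lr}Q$. Theorem 5.3(1) then applies.

For part 2 and the second claim of part 4, we may assume that the upper limit in (5) is finite. Take $R$ from Lemma 6.1(2). Then $R\ne Q$, and the policy is consistent on $(R,Q,\dots,Q)$. Lemma 3.5 gives (5).

For part 3, let $0<\epsilon<1/2$ and consider the following laws on three ordered points:
$$P=(\tfrac12,\,0,\,\tfrac12),\qquad Q=(\tfrac12-\epsilon,\,\epsilon,\,\tfrac12),\qquad R=(\tfrac12-\epsilon,\,0,\,\tfrac12+\epsilon).$$
Checking (1) gives $P\le_{\rm rh}Q\le_{\rm hr}R$. Moreover,
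$$\mathrm{KL}(P\|Q)=-\tfrac12\log(1-2\epsilon),\qquad\mathrm{KL}(P\|R)=-\tfrac12\log(1-4\epsilon^2).$$
The ratio of the first to the second tends to infinity as $\epsilon\downarrow0$, and we conclude by Lemma 3.5. ∎

These lower bounds apply to all policies. The alternatives satisfy $R\ll Q$, so the bounds remain true if rewards are required to be real. By parts 1 and 3, there is no largest collection of families with a common efficient policy.

**Remark 6.3.** By Lemma 6.1(1), a stochastically increasing chain $P,Q,R$ cannot violate acuteness if one of its two links is likelihood ratio ordered. Thus adding $\mathcal U_{\rm lr}$ to an acute subset of $\mathcal U_{\rm st}$ preserves acuteness.

The hazard model is also singled out by a natural closure property. Say that a model is *stable under competing risks* if $\preceq$ is preserved when both rewards are replaced by their minimum with an independent variable $C$ of arbitrary law. The model $\mathcal U_{\rm hr}$ has this property, because survival functions multiply.

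**Proposition 6.4.** In an acute model that is stable under competing risks, every pair $P\prec Q$ with $\mathrm{KL}(P\|Q)<\infty$ satisfies $P\le_{\rm hr}Q$.

*Proof.* Otherwise, take $R$ from (4) with $+\infty\in B$, and let $H=A\cup B$. Then $Q(\cdot\mid H)\le_{\rm lr}R(\cdot\mid H)$. Draw $Y\sim Q$, and set $C=Y$ if $Y\notin H$ and $C=+\infty$ otherwise. Taking the minimum with $C$ turns the two conditional laws into $Q$ and $R$. Hence $Q\prec R$, which contradicts acuteness. ∎

**Example 1 (Delayed treatment effect).** Fix a baseline law with a positive density on $(0,\infty)$, survival function $\bar F$, and an onset time $x_0>0$. Suppose that treatment $a$ multiplies the baseline hazard by $\theta_a>0$ after $x_0$, and let $\theta_*=\min_a\theta_a$. For $\theta_a>\theta_*$, the ratio $dP_*/dP_a$ equals $1$, drops at $x_0$, and then increases. The family is thus hazard ordered but not likelihood ratio ordered. Rank-Index$(\mathcal U_{\rm hr})$ satisfies
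$$\mathbb EN_a(T)\le\frac{(1+o(1))\log T}{\bar F(x_0)\,\big[\log(\theta_a/\theta_*)-1+\theta_*/\theta_a\big]} .$$
This matches the lower bound for an agent who knows $\bar F$ and $x_0$. By Theorem 6.2(4), no policy that is consistent under stochastic dominance alone can achieve it.

**Example 2 (Other families).** Both maximal models contain every family with a monotone likelihood ratio, including the Laplace family considered in [7]. The hazard model also contains all location families with a log-concave survival function. The reversed model contains those with a log-concave CDF.

## 7 Finite Horizons and Heavy Tails

The constant $C$ in Theorem 5.3 depends on the instance. We now give an explicit bound for the same policy in terms of
$$J(P,Q)=\sup_f\big\{Qf-Pf-2Pf^2-2Qf^2\big\}\le\tfrac14,$$
where $f$ ranges over nondecreasing functions with $|f|\le1/2$.

**Theorem 7.1.** On any instance of an ordinal model $\mathcal U$, Rank-Index$(\mathcal U)$ satisfies, for all $T\ge1$ and all arms $a$,
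$$J(P_a,P_*)\,\mathbb EN_a(T)\le41\log(KT).$$

*Proof.* We may assume $T>K$ and $J(P_a,P_*)>0$. Fix $f$ with value $j>0$ in the supremum, and let $W_\ell\le\Lambda_{a*}(\ell)$ be the sum defining $\Lambda_{a*}(\ell)$, evaluated at $f$. Since $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, we have $\mathbb Ee^{-W_1}\le e^{-j}$. Hence $e^{\ell j-W_\ell}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/T$ we have $\ell j\le\Lambda_{a*}(\ell)+\log T$ for all $\ell$.

Work on this event and suppose $N_a(T)\ge2$. Take $n,m$ as in (2), and let $\ell=\min(n,m)$. The definition of the score gives $\Lambda_{a*}(\ell)\le2S_a+32\log(KT)$, so
$$\ell j\le2S_a+33\log(KT).$$

If $n\le m$, then $S_a\le\log T+Z$ gives $nj\le35\log(KT)+2Z$. If $n>m$, then (2) gives
$$nj\le e^{Z-S_a}\ell j\le e^Z\big(1+33\log(KT)\big).$$
In both cases $nj\le35e^Z\log(KT)$.

The failure event contributes at most $1$ to $\mathbb EN_a(T)$. By Lemma 4.2,
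$$j\,\mathbb EN_a(T)\le2j+40\log(KT)\le41\log(KT),$$
and we take the supremum over $f$. ∎

**Corollary 7.2.** In the setting of Theorem 7.1, let $g$ be nondecreasing, let $p\in(1,2]$, and suppose that $P_a|g|^p\le\sigma^p$ for all $a$. Then
$$R_g(T)\le77\,\sigma\,T^{1/p}\big(K\log(KT)\big)^{1-1/p}.$$

*Proof.* Fix $a$ with $\Delta_a>0$. For $s>0$, let $f$ be $sg$ clipped to $[-1/2,1/2]$. Both $|sg-f|$ and $f^2$ are at most $|sg|^p$, so
$$J_a:=J(P_a,P_*)\ge s\Delta_a-6s^p\sigma^p .$$
Choosing $s^{p-1}=\Delta_a/(12\sigma^p)$ gives $J_a\ge s\Delta_a/2$, and hence $\Delta_a\le12\sigma J_a^{1-1/p}$. Theorem 7.1 and Hölder's inequality now give
$$R_g(T)\le12\sigma\big(41\log(KT)\big)^{1-1/p}\sum_a\big(\mathbb EN_a(T)\big)^{1/p}\le12\sqrt{41}\,\sigma\,T^{1/p}\big(K\log(KT)\big)^{1-1/p}.\qquad∎$$

The policy knows none of $g$, $p$ and $\sigma$. Even when they are known, regret of order $\sigma T^{1/p}K^{1-1/p}$ is unavoidable for $T\ge K$ [5]. That lower bound uses laws on a common two-point support, which belong to every ordinal model. Corollary 7.2 is therefore optimal up to the logarithmic factor.

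## 8 Conclusions and Future Work

We characterized the ordinal models on which the Lai–Robbins bound can be attained without knowing the reward family. Whenever it can be attained, comparisons between rewards suffice. The hazard and reversed hazard orders give two such models. Each is maximal up to pairs with infinite divergence, and no policy is efficient on both.

Our guarantees require an arm that dominates the others. We have not listed all maximal acute models, and we do not know whether the two hazard orders are the only self-dual ones. It would also be useful to make the additive term in Theorem 5.3 explicit under smoothness assumptions.

# Appendices

Appendix A proves the properties of relative rank laws. Appendix B proves the tail bounds for the two statistics.

## A Proof of Lemma 3.2

**Part 1.** Let $M=(P+Q)/2$, $P'=\rho_{P|M}$ and $Q'=\rho_{Q|M}$. If $X\sim M$, its relative rank $U$ in $M$ is uniform, and $X=F_M^{-1}(U)$ almost surely, where $F_M^{-1}$ is the quantile function [24].

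It follows that $P'$ and $Q'$ have densities $(dP/dM)\circ F_M^{-1}$ and $(dQ/dM)\circ F_M^{-1}$. They are atomless, and $F_{P'}(s)+F_{Q'}(s)=2s$. Data processing in both directions shows that the divergence is preserved.

The map from a tagged reward to $U$ is nondecreasing, and independent images are almost surely distinct. It therefore preserves comparisons almost surely, and hence preserves both relative rank laws.

**Part 2.** Consider the curve $s\mapsto(F_{P'}(s),F_{Q'}(s))$. It consists of the points $(P(H),Q(H))$, with $H$ a lower half-line, joined by a straight segment across each atom of $M$. Intervals correspond to chords, and (1) compares the directions of two consecutive chords. Thus:

- st means that the curve lies weakly below the diagonal;
- lr means that the curve is convex;
- hr means that the slope of the chord to $(1,1)$ is nondecreasing along the curve;
- rh means that the slope of the chord from $(0,0)$ is nondecreasing along the curve.

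Filling in the segments does not affect these properties. For the last two, this is because the direction to a fixed point varies monotonically along a segment. Hence $P\le_oQ$ if and only if $P'\le_oQ'$.

The curve is also the completed graph of the CDF of $\mu=\rho_{Q|P}$, parametrized by the average of the two coordinates. So $\mu$ determines $(P',Q')$. Since $\rho_{\mu|\lambda}=\mu$, we obtain that $P\le_oQ$ if and only if $\lambda\le_o\mu$.

Weak convergence of $\mu$ is convergence in the Lévy metric, which is uniform convergence of these parametrized graphs. Inequality (1) for $(P',Q')$ passes to uniform limits, so $\mathcal U_o$ is closed.

**Part 3.** Write $F_{P'}(s)=s+v(s)$ and $F_{Q'}(s)=s-v(s)$. The function $v$ is Lipschitz, nonnegative and not identically zero, and it vanishes at $0$ and $1$. Integrating by parts, the mean of $\rho_{P|Q}$ is
$$\int F_{Q'}\,dF_{P'}=\frac12-2\int_0^1v(s)\,ds<\frac12.\qquad∎$$

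## B Proof of Lemma 4.1

**The statistic $\Gamma$.** The counts have law $r=B_L\rho_{P_a|P_b}$, and $\rho_{P_a|P_b}\in\mathcal U$. Hence $\Gamma_{ab}(n,L)\le n\,\mathrm{KL}(\hat r\|r)$. The empirical law $\hat r$ has at most $(n+1)^L$ possible values, and a value $r'$ has probability at most $e^{-n\mathrm{KL}(r'\|r)}$ [8, Section 11.1]. Therefore
$$\mathbb P\big(\Gamma_{ab}(n,L)\ge y\big)\le(n+1)^Le^{-y}\le e^{w-y},$$
which implies the claim.

**The statistic $\Lambda$.** We proceed in three steps.

*Step 1: reduction to fair bits.* The statistic is nonincreasing in each $X_{a,i}$, and $P_b\le_{\rm st}P_a$. By a monotone coupling we may assume $P_a=P_b$.

Sort the $N=2n$ rewards. Let $Y_k=1$ if the $k$-th comes from arm $b$, and $Y_k=0$ otherwise. By exchangeability, $Y$ is uniform over binary sequences with $n$ ones. Substituting $q=(1+f)/2$ shows that $\Lambda_{ab}(n)\le\Phi(Y)$, where
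$$\Phi(Y)=\sup_{0<q_1\le\dots\le q_N<1}\ \sum_{k=1}^N\Big[Y_k\log(2q_k)+(1-Y_k)\log\big(2(1-q_k)\big)\Big].$$
A sequence of $N$ independent fair bits has exactly $n$ ones with probability at least $1/(N+1)$. At the cost of a factor $N+1$ in the tail probability, we may thus take the $Y_k$ to be independent fair bits.

*Step 2: decomposition into blocks.* Let $\tilde Y_k=Y_k+\zeta_k$, where the $\zeta_k$ are independent and uniform on $[0,N^{-3}]$. Almost surely, distinct nonempty subsets of the $\tilde Y_k$ have distinct averages. The linear pieces of the greatest convex minorant of the partial sums of $\tilde Y$ divide $\{1,\dots,N\}$ into blocks.

In a block $I$, each prefix average of $\tilde Y$ is at least the block average. The same holds for $Y$, because distinct fractions with denominators at most $N$ differ by at least $N^{-2}$. Let $\bar Y_I$ be the average of $Y$ on $I$. Summation by parts gives, for nondecreasing $q$,
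$$\sum_{k\in I}(Y_k-\bar Y_I)\log\frac{q_k}{1-q_k}\le0 .$$
Replacing $Y_k$ by $\bar Y_I$ can therefore only increase the sum defining $\Phi$. Maximizing each term separately then yields
$$\Phi(Y)\le\sum_I|I|\,\mathrm{kl}(\bar Y_I,\tfrac12).$$

*Step 3: counting the blocks.* We use Spitzer's argument [26]. Arrange the values $\tilde Y_1,\dots,\tilde Y_N$ in an independent uniformly random order, which does not change their joint law.

Fix the values and a partition of their indices into sets $I_1,\dots,I_j$. An arrangement has exactly these blocks if and only if the sets appear consecutively in increasing order of their averages, and the partial sums of each set stay above their chord. Exactly one cyclic shift of any ordering of a set has the latter property. So there are $\prod_i(|I_i|-1)!$ such arrangements, which is also the number of permutations whose cycles are $I_1,\dots,I_j$. Thus the partition is independent of the values, and it is distributed as the cycle partition of a uniform permutation.

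For a fixed set $I$, Chernoff's bound gives $\mathbb P(|I|\,\mathrm{kl}(\bar Y_I,\frac12)\ge x)\le2e^{-x}$. Hence, for $\theta\in[0,1)$,
$$\mathbb E\,e^{\theta|I|\mathrm{kl}(\bar Y_I,1/2)}\le1+\gamma,\qquad\gamma=\frac{2\theta}{1-\theta}.$$
Disjoint sets contribute independent factors. The generating function of the number of cycles of a uniform permutation now gives
$$\mathbb E\,e^{\theta\Phi(Y)}\le\mathbb E\,(1+\gamma)^{\#\text{cycles}}=\prod_{k=1}^N\Big(1+\frac\gamma k\Big)\le\exp\Big(\frac{4w\theta}{1-\theta}\Big),$$
where we used $\sum_{k\le N}1/k\le1+\log(2n)\le2w$.

Finally, let $x=(2\sqrt w+\sqrt y)^2$ and $\theta=1-2\sqrt{w/x}$. Markov's inequality gives
$$\mathbb P\big(\Phi(Y)\ge x\big)\le\exp\big(-(\sqrt x-2\sqrt w)^2\big)=e^{-y}.$$
Restoring the factor $N+1\le e^w$ from Step 1 completes the proof. ∎
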